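# Horizon-Free Learning in $q_\pi$-realizable Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constrained Markov decision processes (CMDPs) in which the action-values of every policy are linear in $d$ known features. Under this assumption, called $q_\pi$-realizability, existing guarantees need a number of episodes that grows polynomially with the horizon $H$, even with a simulator and no constraint. We show that this growth is unnecessary. When values lie in $[0,1]$, an online learner finds an $\epsilon$-optimal policy from $\tilde O(d^3/\epsilon^2+d^7/\epsilon)$ episodes, where $H$ appears only inside logarithms. For $\gamma$-discounted CMDPs, relaxed feasibility takes
$$\tilde O\Big(\frac{d^3}{(1-\gamma)^3\epsilon^2}+\frac{d^7}{(1-\gamma)^2\epsilon}\Big)$$
transitions at every accuracy $\epsilon\le 1/(1-\gamma)$. For strict feasibility with Slater constant $\zeta$, the leading term is $d^3(1-\gamma)^{-5}\zeta^{-2}\epsilon^{-2}$. The exponents of $\epsilon$, $\zeta$ and $1-\gamma$ match the tabular lower bounds. The algorithm compares returns with action gaps summed over episodes, and it discards any hypothesis whose gap statistics fail a rank test. It tolerates inverse-polynomial misspecification, but it is not computationally efficient.

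## 1 Introduction

A CMDP asks for a policy that maximizes one cumulative signal while keeping another above a threshold (Altman, 1999). It is a standard model of safe reinforcement learning. Its applications often combine a very large state space with a very long horizon, so we would like a learner whose data requirement is insensitive to both.

Function approximation addresses the state space. Under $q_\pi$-realizability, the features must represent the action-values of policies, but the transition kernel need not be linear. Tian, Yang and Szepesvári (2024) proved that this suffices for CMDPs. Given a simulator that can return to any visited state, their planner uses $\tilde O(d^2\zeta^{-3}(1-\gamma)^{-11}\epsilon^{-3})$ queries for relaxed feasibility and $\tilde O(d^2\zeta^{-6}(1-\gamma)^{-14}\epsilon^{-3})$ queries for strict feasibility.

The horizon is less well understood. Jiang and Agarwal (2018) asked whether longer problems need more episodes once the return is normalized. Up to logarithms, the answer is no for tabular and linear MDPs. Those results rely on estimating Bellman backups with low variance, and under $q_\pi$-realizability the backup of a linear function need not be linear. Planners for this class use Monte Carlo estimates of action-values instead. Their errors accumulate over $H$ steps, so the estimates must have accuracy of order $\epsilon/H$, which costs polynomially many rollouts in $H$.

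We answer the horizon question for $q_\pi$-realizable problems, with and without a constraint.

- **Horizon-free learning without a simulator.** We give an algorithm that uses $\tilde O(d^3/\epsilon^2+d^7/\epsilon)$ episodes and has regret $\tilde O(d^{3/2}\sqrt K+d^7)$ over $K$ episodes (Theorem 1). These bounds do not depend on the numbers of states and actions, or on norms of features and weights.
- **Optimal exponents for CMDPs.** For both notions of feasibility, we obtain the tabular dependence on $\epsilon$, $\zeta$ and $1-\gamma$ over the entire range of accuracies (Theorems 2 and 3).
- **Fixed-length episodes.** Time-homogeneous $H$-step problems with bounded total reward can be learned from $\mathrm{poly}(d,1/\epsilon,\log H)$ episodes (Theorem 4).

## 2 Related works

For tabular CMDPs, Vaswani et al. (2022) obtained the rates $|\mathcal S||\mathcal A|(1-\gamma)^{-3}\epsilon^{-2}$ for relaxed feasibility and $|\mathcal S||\mathcal A|(1-\gamma)^{-5}\zeta^{-2}\epsilon^{-2}$ for strict feasibility, and proved that the second is optimal. For linear CMDPs with a generative model, the bounds of Liu et al. (2025) are proportional to $d^2$ and have one more power of $1/(1-\gamma)$ in each case.

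For unconstrained $q_\pi$-realizable MDPs, Yin et al. (2022) and Weisz et al. (2022) gave efficient planners with local access. Their query bounds contain at least four powers of $1/(1-\gamma)$, whereas the lower bound of Weisz et al. (2022) is $\Omega(d^2(1-\gamma)^{-3}\epsilon^{-2})$. Kitamura et al. (2023) attained this lower bound for linear MDPs with a generative model, when $\epsilon\le1-\gamma$.

With online access, Weisz et al. (2023) learn layered finite-horizon problems in $\tilde O(d^7H^{11}/\epsilon^2)$ steps by a computationally inefficient method. Mhammedi (2025) gave an oracle-efficient algorithm and listed non-layered MDPs as an open problem. Ke et al. (2026) gave an efficient algorithm for deterministic transitions. Our model is stochastic and need not be layered.

Horizon-free guarantees are known for tabular MDPs (Wang et al., 2020; Zhang et al., 2021) and linear mixture MDPs (Zhou and Gu, 2022). For time-homogeneous linear MDPs, Zhang et al. (2024) proved regret $\tilde O(d^{5.5}\sqrt K+d^{6.5})$, also with an inefficient algorithm. We know of no earlier horizon-free bound with polynomial dependence on $d$ under $q_\pi$-realizability, in any access model.

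## 3 Problem formulation

### Constrained MDP

The state space $\mathcal S$ is countable and the action set $\mathcal A$ is finite. An episode starts at $s_0$. At a pair $x=(s,a)$, the learner observes two signals in $[0,1]$ with means $r(x)$ and $c(x)$. The process then moves to $s'$ with probability $P(s'|x)$, or ends with the remaining probability. We write $X_t=(S_t,A_t)$. The values $v^r_\pi,q^r_\pi,v^c_\pi,q^c_\pi$ are expected sums until the episode ends.

**Assumption 1 (normalization).** From every pair and under every policy, the expected number of remaining steps is at most $H$, and the expected remaining sums of $r$ and of $c$ are at most $1$.

**Assumption 2 ($q_\pi$-realizability).** A map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ is known. For every stationary randomized policy $\pi$ and each $q\in\{q^r_\pi,q^c_\pi\}$, some $w\in\mathbb R^d$ satisfies $\sup_x|q(x)-\langle\phi(x),w\rangle|\le\omega$.

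A $\gamma$-discounted CMDP fits this model: end the episode with probability $1-\gamma$ after each step, and multiply both signals by $1-\gamma$. Then $H=1/(1-\gamma)$, and all values and accuracies are multiplied by $1-\gamma$. Our learner only runs episodes from $s_0$, which a local-access simulator can supply at one query per step.

A mixture policy draws one of finitely many policies at the start of an episode. Given a feasible threshold $b$, let $\mathrm{OPT}$ be the supremum of $v^r_\pi(s_0)$ over policies and mixtures with $v^c_\pi(s_0)\ge b$. The Slater constant is $\zeta=\max_\pi v^c_\pi(s_0)-b$. We seek a mixture $\bar\pi$ with $v^r_{\bar\pi}(s_0)\ge\mathrm{OPT}-\epsilon$ and one of the following properties:

- **relaxed feasibility:** $v^c_{\bar\pi}(s_0)\ge b-\epsilon$;
- **strict feasibility:** $v^c_{\bar\pi}(s_0)\ge b$.

### Notations

Let $\mathcal F$ be the space of bounded functions of the form $\langle\phi(\cdot),w\rangle$. After adding one feature if necessary, $\mathcal F$ contains the constants. From now on $d=\dim\mathcal F$. Our hypothesis set is $\Theta=\{f\in\mathcal F:0\le f\le1\}$.

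For a function $f$ on pairs, define its value, gap and spread by
$$v_f(s)=\max_af(s,a),\qquad g_f(s,a)=v_f(s)-f(s,a),\qquad \rho_f(s)=\max_ag_f(s,a).$$
For fixed $s$, the spread is a seminorm in $f$. The policy $\pi_f$ is greedy for $f$, with ties broken in a fixed order.

For a function $u$ on states or pairs, $T[u]$ is its sum along an episode. The observed return is $R$. We write $\operatorname{trunc}$ for truncation to $[0,1]$. The notation $\tilde O$ hides factors polylogarithmic in $d,H,1/\epsilon,1/\delta,1/\zeta$ and $K$.

## 4 Gap-Rank, an online algorithm

We first treat a single reward and drop its superscript. Under Assumption 1 there is a deterministic stationary optimal policy $\pi^*$, with values $v^*$ and $q^*$. Let $w$ be the weight vector that Assumption 2 provides for $q^*$. Then
$$f^*=\frac{\langle\phi,w\rangle+\omega}{1+2\omega}\in\Theta,\qquad\|f^*-q^*\|_\infty\le2\omega.$$

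### 4.1 Elimination through summed gaps

For every policy $\pi$, the performance difference identity reads
$$v^*(s_0)=\mathbb E_\pi R+\mathbb E_\pi T[g_{q^*}].\tag{1}$$
Both random variables on the right are nonnegative and have exponential tails at a scale independent of $H$. Thus (1) can be tested with a horizon-free number of episodes.

This suggests optimistic elimination in the style of OLIVE (Jiang et al., 2017). In round $k$, choose the most optimistic $f_k$ that satisfies (1) on the earlier policies, and run $\pi_k=\pi_{f_k}$. Since $T[g_{f_k}]=0$ under $\pi_k$, either this policy is nearly optimal or $f_k$ violates (1) on it.

The process ends quickly if the matrix $(\mathbb E_{\pi_j}T[g_{f_k}])_{j,k}$ has low rank. Realizability does not guarantee this. A wrong hypothesis can assign gaps to states where the action is irrelevant, and visits to such states need have no linear structure.

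### 4.2 Low rank on the states where the action matters

Low rank does hold on the states where $q^*$ distinguishes between actions. For $\beta>0$, let $\mathcal U$ be the set of functions $u:\mathcal S\to[0,1]$ that vanish wherever $\rho_{q^*}(s)<\beta/2$.

We need the statement for stopped episodes. Given a set $B$ of pairs, call time $t$ *counted* if the episode is still running and none of $X_0,\dots,X_{t-1}$ lies in $B$. Define
$$U_u^{\pi,B}(x)=\mathbb E_\pi\Big[\sum_{t\ge1\text{ counted}}u(S_t)\ \Big|\ X_0=x\Big].$$

**Lemma 1.** *Let $\beta,\xi\in(0,1]$ and $\omega\le\beta\xi^2/(64H^4)$. There are functions $f_u\in\mathcal F$, depending only on $u\in\mathcal U$, and linear functionals $\Lambda_x^{\pi,B}$ on $\mathcal F$, not depending on $u$, such that*
$$|U_u^{\pi,B}(x)-\Lambda_x^{\pi,B}(f_u)|\le\xi$$
*for every $u\in\mathcal U$, stationary policy $\pi$, set $B$ and pair $x$.*

A second difficulty is that the gaps of a wrong hypothesis may have heavy tails. An event of probability $1/H$ can contribute a constant to their expected sum, and a horizon-free sample will miss it. Clipping the sum restores concentration, but clipping is nonlinear and could destroy low rank. The next lemma shows that a single stopping set imitates clipping for many functions at once.

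**Lemma 2.** *Assume the conditions of Lemma 1, and let $\xi\le p\le1$, $0<\tau\le1/2$ and $L\ge1$. Let $\pi$ be deterministic and stationary. Suppose that $u_1,\dots,u_n\in\mathcal U$ satisfy $\mathbb P_\pi(T[u_i]>L)\le p$, and put $y_i=\mathbb E_\pi\min\{T[u_i],L\}$. Then there is a set $B$ for which the totals $t_i=\mathbb E_\pi\sum_{t\ge0\text{ counted}}u_i(S_t)$ satisfy, for all $i$,*
$$y_i-(d+1)L\lceil\log_2(H/p)\rceil\,\frac p\tau\ \le\ t_i\ \le\ (1+2\tau)y_i+5p.$$

### 4.3 The rank test and the algorithm

The learner does not know where $q^*$ distinguishes between actions. Each hypothesis makes its own claim about this set, and we require low rank on the set it claims.

Fix $\epsilon,\delta\in(0,1]$ and a sufficiently large absolute constant $C$. Set
$$L=\Big\lceil C\log\frac{2dH}{\epsilon\delta}\Big\rceil,\quad m=dL,\quad N=d^2L^2,\quad\tau=\frac1{dL^2},\quad\beta=\frac{\epsilon}{16d^2HL^4}.$$
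The function $\chi_f=\operatorname{trunc}(\rho_f/\beta-1)$ is a soft indicator of the states where $f$ distinguishes between actions. Define the weight functions
$$\mathcal W(f)=\Big\{\chi_f\prod_{i=1}^m(1-\chi_{z_i}):z_1,\dots,z_m\in\Theta\Big\}.$$
Shorter products are included, because $\chi_0=0$.

A completed round $j$ leaves a hypothesis $f_j$, a scale $\Delta_j$, a stored batch of episodes and a return estimate $\hat R_j$. Let $\hat G_j[u]$ be the average of $T[u]$ over that batch, and put $\nu_j=\Delta_j/m$. In round $k$, a hypothesis $f$ faces three tests.

**Tail test.** $T[g_f]\le L-1$ on every stored episode.

**Fit test.** $\mathcal L_k(f)\le\inf_{f'\in\Theta}\mathcal L_k(f')+0.004$, where
$$\mathcal L_k(f)=\sum_{j<k}\Big(\frac{v_f(s_0)-\hat G_j[g_f]-\hat R_j}{\Delta_j}\Big)^2.$$

**Rank test.** For every $\alpha\in\mathcal W(f)$, there is a $(k-1)\times(k-1)$ matrix $M$ of rank at most $2d+1$, with entries in $[-2H,2H]$, such that
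$$|M_{ji}-\hat G_j[\alpha g_{f_i}]|\le10\tau\big(\hat G_j[\alpha g_{f_i}]+\nu_j\big)\qquad\text{for all }j\le i<k.\tag{2}$$

> **Algorithm 1: Gap-Rank.** Set $\Theta_0=\Theta$. For $k=1,\dots,N$:
>
> 1. Let $\Theta_k$ consist of the members of $\Theta_{k-1}$ that pass the three tests. Choose $f_k\in\Theta_k$ maximizing $v_f(s_0)$ to within $\epsilon/16$, and set $\pi_k=\pi_{f_k}$.
> 2. For $\Delta=1,\frac12,\frac14,\dots$, run $\pi_k$ for $\lceil dL^3/\Delta^2\rceil$ episodes. Let $\hat\sigma$ be $v_{f_k}(s_0)$ minus the average of $\min\{R,L\}$.
>    - If $\hat\sigma\ge\Delta$, set $\Delta_k=\Delta$ and go to step 3.
>    - Otherwise, if $\Delta\le\epsilon/2$, **return** $\pi_k$.
> 3. Run $\pi_k$ for $\lceil d^5L^8/\Delta_k\rceil$ new episodes and store them.
> 4. Run $\pi_k$ for $\lceil dL^3/\Delta_k^2\rceil$ new episodes. Let $\hat R_k$ be their average of $\min\{R,L\}$.
>
> Declare failure if some $\Theta_k$ is empty or all $N$ rounds are completed.

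The next two lemmas assume
$$\omega\le\frac{\epsilon^3}{d^{10}H^5L^{20}}.\tag{3}$$
They hold on a common event of probability at least $1-\delta$, defined in Appendix A.3.

**Lemma 3.** *The hypothesis $f^*$ belongs to $\Theta_k$ in every round.*

**Lemma 4.** *Fewer than $N$ rounds are completed.*

The reason for Lemma 4 is that $\tilde O(d)$ of the chosen hypotheses approximately span all the others. The states claimed by these few hypotheses therefore carry almost all the gaps of every chosen hypothesis. Each of the few has passed the rank test, so the observed gap matrix is close to a sum of $\tilde O(d)$ matrices of rank $O(d)$. This argument does not need any of their claims to be correct.

**Theorem 1.** *Under Assumptions 1 and 2 and condition (3), with probability at least $1-\delta$, Gap-Rank returns a deterministic stationary policy $\pi$ with $v_\pi(s_0)\ge v^*(s_0)-\epsilon$. It uses*
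$$\tilde O\Big(\frac{d^3}{\epsilon^2}+\frac{d^7}{\epsilon}\Big)$$
*episodes, each of length $\tilde O(H)$.*

*If $\omega=0$, run Gap-Rank with $\epsilon=\min\{1,\sqrt{d^3/K}\}$ and then keep playing its output. With probability at least $1-\delta$, the suboptimalities of the policies played in the first $K$ episodes sum to $\tilde O(d^{3/2}\sqrt K+d^7)$.*

**Remark 1.** The algorithm uses rewards only through the total return of each episode.

**Remark 2.** The proof invokes Assumption 2 only for $\pi^*$ and for policies that deviate from $\pi^*$ with small probability at each state. Realizability of $q^*$ alone does not suffice for polynomial sample complexity (Weisz et al., 2021).

**Remark 3.** A layered problem with stage-dependent weights and per-step rewards in $[0,1]$ has total dimension $dH$. For $\omega=0$ and a known feature map, Theorem 1 gives $\tilde O(d^3H^6/\epsilon^2+d^7H^9/\epsilon)$ steps. This improves on $\tilde O(d^7H^{11}/\epsilon^2)$ for every $\epsilon\le H$.

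### 4.4 Differences between Gap-Rank and SkippyEleanor

The closest earlier method is SkippyEleanor (Weisz et al., 2023). That work showed that irrelevant actions are what separates $q_\pi$-realizability from linear MDPs. It also introduced the device of changing action probabilities to encode a test function in a value difference. Lemma 1 adapts this device to stationary problems.

SkippyEleanor learns which states to skip and performs regression at each stage of the remaining process. Gap-Rank estimates no Bellman backups and skips no states. Every quantity it estimates is a nonnegative sum over an entire episode. The rank test and Lemma 2 are the new ingredients that make these sums sufficient.

The analysis also uses standard tools: barycentric spanners (Awerbuch and Kleinberg, 2008), least-squares confidence sets (Russo and Van Roy, 2013) and the elliptical potential (Abbasi-Yadkori et al., 2011).

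## 5 Gap-Rank satisfies relaxed feasibility

To impose the constraint, we run Gap-Rank on rewards $(1-\lambda)r+\lambda c$, bisect over $\lambda\in[0,1]$, and mix the two final policies. This is the usual Lagrangian reduction, and it takes logarithmically many calls. Appendix B gives the procedure.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $\epsilon\in(0,1]$, and $\omega\le\epsilon^3/(d^{10}H^5\ell)$ for a sufficiently large polylogarithmic factor $\ell$. With probability at least $1-\delta$, the procedure returns a mixture of at most two deterministic policies satisfying*
$$v^r_{\bar\pi}(s_0)\ge\mathrm{OPT}-\epsilon,\qquad v^c_{\bar\pi}(s_0)\ge b-\epsilon.$$
*It uses $\tilde O(d^3/\epsilon^2+d^7/\epsilon)$ episodes. For a discounted CMDP in its original units, with any $\epsilon\in(0,1/(1-\gamma)]$, the number of transitions is*
$$\tilde O\Big(\frac{d^3}{(1-\gamma)^3\epsilon^2}+\frac{d^7}{(1-\gamma)^2\epsilon}\Big).$$

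**Remark 1.** No Slater condition is needed.

**Remark 2.** The first term is within a factor $d$, up to logarithms, of the lower bound of Weisz et al. (2022), which holds even with a generative model and no constraint. The second term is at most $d^4$ times the first. Hence the rate $(1-\gamma)^{-3}\epsilon^{-2}$ holds without any requirement that $\epsilon$ be small.

## 6 Gap-Rank satisfies strict feasibility

As in Vaswani et al. (2022) and Tian et al. (2024), we remove the violation by raising the threshold.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $\epsilon\in(0,1]$, the constant $\zeta>0$ is known, and $\omega\le(\epsilon\zeta)^3/(d^{10}H^5\ell)$ for a sufficiently large polylogarithmic factor $\ell$. With probability at least $1-\delta$, the procedure with a raised threshold returns a mixture satisfying*
$$v^r_{\bar\pi}(s_0)\ge\mathrm{OPT}-\epsilon,\qquad v^c_{\bar\pi}(s_0)\ge b.$$
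*It uses $\tilde O\big(d^3/(\epsilon\zeta)^2+d^7/(\epsilon\zeta)\big)$ episodes. For a discounted CMDP in its original units, the number of transitions is*
$$\tilde O\Big(\frac{d^3}{(1-\gamma)^5\zeta^2\epsilon^2}+\frac{d^7}{(1-\gamma)^3\zeta\epsilon}\Big).$$

**Remark.** Tabular CMDPs are realizable with $d=|\mathcal S||\mathcal A|$. The lower bound of Vaswani et al. (2022) therefore shows that the dependence on $1-\gamma$, $\zeta$ and $\epsilon$ is optimal up to logarithms. Any known positive lower bound on $\zeta$ can be used in its place.

## 7 A discussion on fixed-length episodes and on limitations

The question of Jiang and Agarwal (2018) is usually posed for episodes of exactly $H$ steps. The optimal policy then depends on time, so its natural description has $dH$ parameters. We can still avoid polynomial dependence on $H$ by replacing the step counter with a coarse random clock. This introduces a small misspecification, which Theorem 1 tolerates.

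**Theorem 4.** *Consider episodes of exactly $H$ steps, with transitions and rewards that do not depend on time. Suppose that, for every $h\le H$ and every time-dependent Markov policy, the $h$-step action-value function lies in $[0,1]$ and is linear in $\phi$ on $\mathcal S\times\mathcal A$. Then, with probability at least $1-\delta$, an $\epsilon$-optimal policy can be learned online from $\mathrm{poly}(d,1/\epsilon,\log(H/\delta))$ episodes.*

The proof gives $\tilde O(d^{21}/\epsilon^{15})$ episodes. For the subclass of linear MDPs, the polynomial of Zhang et al. (2024) is much smaller.

Our results concern sample complexity. Gap-Rank searches a nonconvex set, and it uses the whole feature map to define $\Theta$. We do not have a polynomial-time implementation. Condition (3) is also stricter than the misspecification conditions of the local-access planners, including that of Tian et al. (2024).

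## 8 Conclusion

Under $q_\pi$-realizability, the number of episodes needed to learn depends only polylogarithmically on the horizon, and no simulator is required. For discounted CMDPs, this gives the optimal dependence on the accuracy, the Slater constant and the discount factor. We leave open whether a horizon-free learner can reduce the leading factor from $d^3$ to $d^2$, and whether one can run in polynomial time.

## Appendix A: Gap-Rank in a single reward setting

### A.1 Proof of Lemma 1

For $u\in\mathcal U$, put
$$h^\pi(x)=\mathbb E_\pi\Big[\sum_{t\ge1}u(S_t)\,\Big|\,X_0=x\Big]\in[0,H],\qquad h=h^{\pi^*}.$$

*Step 1: $h$ is nearly linear.* Let $\eta=\xi/(4H^3)$. Define $\pi'$ to follow $\pi^*$, except that at each state with $u(s)>0$ it plays a minimizer of $q^*(s,\cdot)$ with probability
$$\frac{\eta\beta u(s)}{2\rho_{q^*}(s)}\le\eta.$$
Its expected gap at $s$ is $\eta\beta u(s)/2$. The performance difference identity gives
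$$q^*-q_{\pi'}=\tfrac12\eta\beta\,h^{\pi'}.$$
Applying Assumption 2 to $\pi^*$ and $\pi'$, we obtain $f_u\in\mathcal F$ with $\|f_u-h^{\pi'}\|_\infty\le4\omega/(\eta\beta)$.

The same identity for the reward $u$ gives
$$h^{\pi'}(x)-h(x)=\mathbb E_{\pi'}\Big[\sum_{t\ge1}\big(h(X_t)-h(S_t,\pi^*(S_t))\big)\,\Big|\,X_0=x\Big].$$
Only deviations from $\pi^*$ contribute. Each contributes at most $H$ in absolute value, and their expected number is at most $\eta H$. Hence
$$\|f_u-h\|_\infty\le\frac{4\omega}{\eta\beta}+\eta H^2\le\frac\xi{2H}.$$

*Step 2: telescoping.* For a bounded function $f$ on pairs, define
$$\Lambda_x^{\pi,B}(f)=\mathbb E_\pi\Big[\sum_{\substack{t\ge0\text{ counted}\\X_t\notin B}}f(X_t)-\sum_{t\ge1\text{ counted}}f(S_t,\pi^*(S_t))\ \Big|\ X_0=x\Big].$$
This functional is linear and satisfies $|\Lambda_x^{\pi,B}(f)|\le2H\|f\|_\infty$. The Bellman equation for $h$ is
$$h(x)=\sum_sP(s|x)\big(u(s)+h(s,\pi^*(s))\big).$$
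Substituting it into the first sum gives $\Lambda_x^{\pi,B}(h)=U_u^{\pi,B}(x)$. Replacing $h$ by $f_u$ changes the left side by at most $\xi$. ∎

### A.2 Proof of Lemma 2

Let $\kappa=\tau/p$ and $I=\lceil\log_2(H/p)\rceil$. We construct sets $\emptyset=B_0\subseteq B_1\subseteq\dots\subseteq B_I$. Write $t_i^l$ for the expected counted total of $u_i$ under $B_l$, and $U_i^l=U_{u_i}^{\pi,B_l}$. Initially $t_i^0\le H$.

*Construction.* Given $B_l$, define
$$Y_i(x)=\frac{\Lambda_x^{\pi,B_l}(f_{u_i})+\xi}{t_i^l+2\xi}.$$
Lemma 1 gives
$$0\le U_i^l\le(t_i^l+2\xi)Y_i\le U_i^l+2\xi.\tag{4}$$
The functions $Y_1,\dots,Y_n$ span a space of dimension at most $d+1$. Among them, choose a basis of this space with the largest absolute determinant. By Cramer's rule, every $Y_i$ is a combination of the chosen functions with coefficients in $[-1,1]$. The chosen functions are nonnegative, so their sum $Y$ satisfies $Y_i\le Y$ for all $i$. Set
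$$B_{l+1}=B_l\cup\{x:Y(x)>\kappa\}.$$

*Lower bound.* Let $\theta$ be the first time counted under $B_l$ at which $Y(X_\theta)>\kappa$. The strong Markov property gives $\mathbb E[U_i^l(X_\theta);\theta<\infty]\le t_i^l$. By (4), $\mathbb E[Y_i(X_\theta);\theta<\infty]\le1$ for every $i$. Therefore
$$\mathbb P(\theta<\infty)\le(d+1)/\kappa.$$
When $\theta=\infty$, the sets $B_l$ and $B_{l+1}$ give the same counted times. Thus the whole episode is counted under $B_I$, except with probability $I(d+1)/\kappa$. It follows that $t_i^I\ge y_i-LI(d+1)/\kappa$.

*Upper bound.* On $B_{l+1}$ we have $U_i^{l+1}=0$. Outside $B_{l+1}$, (4) gives
$$U_i^{l+1}\le U_i^l\le\kappa(t_i^l+2\xi).$$
Consider the first time counted under $B_{l+1}$ at which the running sum of $u_i$ exceeds $L$. Such a time exists with probability at most $p$. The overshoot is at most $1$, and the expected counted sum afterwards is at most $\kappa(t_i^l+2\xi)$. Hence
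$$t_i^{l+1}\le y_i+p\big(1+\kappa(t_i^l+2\xi)\big)\le y_i+2p+\tau t_i^l.$$
Iterating gives
$$t_i^I\le\frac{y_i+2p}{1-\tau}+2^{-I}H\le(1+2\tau)y_i+5p.$$
Take $B=B_I$. ∎

### A.3 The accuracy of the estimates

Call a quantity *moderate* if it is bounded by a fixed power of $2dHL/(\epsilon\delta)$. Given any absolute constant $\iota>0$, taking $C$ large makes the logarithm of each moderate quantity below at most $\iota L$. We fix a sufficiently small $\iota$, and we may assume $L\ge1000$.

Every scale used by the algorithm exceeds $\epsilon/4$, so the total number of episodes is moderate. Define
$$p_j=\frac{\Delta_j}{d^4L^7},\qquad\xi=\frac{\epsilon}{4d^4L^7}\le p_j.$$
Condition (3) implies $\omega\le\beta\xi^2/(64H^4)$, so Lemmas 1 and 2 apply.

We use one elementary tail bound. Suppose a sum has terms in $[0,a]$, and its conditional expected remainder is always at most $a$. Then, for integers $i\ge0$,
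$$\mathbb P(\text{sum}>3ia)\le2^{-i}.\tag{5}$$
Indeed, from any stopping time, Markov's inequality bounds the probability of gaining more than $2a$ by $1/2$, and the overshoot is at most $a$.

Bound (5) applies to the episode length with $a=H$ and to $R$ with $a=1$. It applies to $T[g_{f^*}]$ with $a=2$, because (1) holds from every state and $\|g_{f^*}-g_{q^*}\|_\infty\le4\omega$.

Write
$$J_j=\mathbb E_{\pi_j}\min\{R,L\},\qquad\sigma_j=v_{f_j}(s_0)-J_j,$$
$$\mu_j(f)=\frac{v_f(s_0)-\hat G_j[g_f]-J_j}{\Delta_j},\qquad e_j=\frac{\hat R_j-J_j}{\Delta_j}.$$

**Lemma 5.** *With probability at least $1-\delta$, the following hold throughout the run.*

- **(E1)** *Every episode has length at most $HL$ and satisfies $T[g_{f^*}]\le L-1$.*
- **(E2)** *Every estimate at scale $\Delta$ in step 2 of round $j$ satisfies $|\hat\sigma-\sigma_j|\le\Delta/8$.*
- **(E3)** *For every $f\in\Theta$ and $\alpha\in\mathcal W(f^*)\cup\{1\}$, the mean $y$ of $\min\{T[\alpha g_f],L\}$ under $\pi_j$ and its average $\hat y$ on stored batch $j$ satisfy $|\hat y-y|\le\tau(y+2\nu_j)$.*
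- **(E4)** *For every $f\in\Theta$, if $T[g_f]\le L-1$ throughout stored batch $j$, then $\mathbb P_{\pi_j}(T[g_f]>L)\le p_j$.*
- **(E5)** *For every $f\in\Theta$ and every $k$,*
$$2\Big|\sum_{j<k}\mu_j(f)e_j\Big|\le\frac12\sum_{j<k}\mu_j(f)^2+0.001.$$

*Proof.* Statement (E1) follows from (5) and a union bound. For (E2), Hoeffding's inequality bounds each failure probability by $2e^{-dL/32}$.

For the other statements, take a sup-norm net of $\Theta$ whose radius is the reciprocal of a sufficiently large moderate quantity. Since $\Theta$ lies in the unit ball of a $d$-dimensional normed space, the net can be chosen with at most $e^{\iota dL}$ points. The maps $f\mapsto g_f$ and $f\mapsto\chi_f$ are Lipschitz with constants $2$ and $2/\beta$. On (E1), all quantities in (E3) and (E5) are therefore Lipschitz in $f,z_1,\dots,z_m$ with moderate constants. Each batch is analyzed conditionally on the past.

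For (E3), fix net points $f,z_1,\dots,z_m$, and let $n\ge d^5L^8/\Delta_j$ be the batch size. Bernstein's inequality gives $|\hat y-y|\le\tau(y+\nu_j)$ except with probability
$$2\exp\Big(-\frac{n\tau^2\nu_j}{3L}\Big)\le2e^{-d^2L^2/3}.$$
There are at most $e^{2\iota d^2L^2}$ such tuples. Passing from the net to arbitrary parameters costs at most another $\tau\nu_j$.

For (E4), consider a net point $f'$ with $\mathbb P_{\pi_j}(T[g_{f'}]>L-\frac12)>p_j/2$. The batch misses this event with probability at most $e^{-np_j/2}\le e^{-dL/2}$. By a union bound, we may assume that it misses the event for no such net point.

Now let $f$ satisfy the premise of (E4), and choose a net point with $\|g_f-g_{f'}\|_\infty\le1/(2HL)$. On (E1), $T[g_{f'}]\le L-\frac12$ throughout the batch. Hence, using (5),
$$\mathbb P_{\pi_j}(T[g_f]>L)\le p_j/2+\mathbb P_{\pi_j}(\text{length}>HL)\le p_j.$$

For (E5), observe that $\mu_j(f)$ is determined before step 4 of round $j$. Conditionally on that past, $e_j$ is centered and sub-Gaussian with variance proxy $1/(4dL)$. For fixed $f$ and either sign,
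$$\exp\Big(2dL\sum_{j<k}\big(\pm\mu_j(f)e_j-\tfrac14\mu_j(f)^2\big)\Big)$$
is a nonnegative supermartingale starting at $1$. The maximal inequality and a union bound give (E5) on the net, with additive term $O(\iota)$. For small enough $\iota$ and net radius, (E5) follows on all of $\Theta$.

For large $C$, all these failure probabilities sum to at most $\delta$. ∎

We work on this event for the rest of Appendix A. By (E2), every completed round satisfies
$$\tfrac78\Delta_j\le\sigma_j\le\tfrac94\Delta_j.\tag{6}$$
The upper bound uses the unsuccessful check at scale $2\Delta_j$, or $\sigma_j\le1$ if $\Delta_j=1$.

### A.4 Proof of Lemma 3

We use induction on $k$. Whenever $f^*\in\Theta_j$, optimism gives $v_{f_j}(s_0)\ge v^*(s_0)-\epsilon/8$. Since $J_j\le v_{\pi_j}(s_0)$,
$$v^*(s_0)-v_{\pi_j}(s_0)\le\sigma_j+\epsilon/8.\tag{7}$$
In a completed round, the right side is at most $3\Delta_j$ by (6). Assume that $f^*\in\Theta_j$ for all $j<k$. The tail test holds for $f^*$ by (E1).

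*The fit test.* Fix $j<k$ and let $y=\mathbb E_{\pi_j}\min\{T[g_{f^*}],L\}$. By (1),
$$\Delta_j\mu_j(f^*)=\big(v_{f^*}(s_0)-v^*(s_0)\big)+\big(v_{\pi_j}(s_0)-J_j\big)+\big(\mathbb E_{\pi_j}T[g_{q^*}]-y\big)+\big(y-\hat G_j[g_{f^*}]\big).$$
By (5), the absolute values of the first three terms sum to $O(\omega H+2^{-L/6})$, which is at most $\tau\Delta_j$. In particular, (7) gives $y\le4\Delta_j$. By (E1) and (E3), the last term is at most $6\tau\Delta_j$ in absolute value. Thus
$$\sum_{j<k}\mu_j(f^*)^2\le49\tau^2N=49/L^2\le0.001.$$

Let $\mu(f)$ and $e$ be the vectors indexed by $j<k$. Then $\mathcal L_k(f)=\|\mu(f)-e\|_2^2$, and (E5) gives
$$\tfrac12\|\mu(f)\|_2^2-0.001\le\mathcal L_k(f)-\|e\|_2^2\le\tfrac32\|\mu(f)\|_2^2+0.001.$$
Hence $\mathcal L_k(f^*)-\inf_\Theta\mathcal L_k\le0.0035$, so $f^*$ passes. The same inequalities show that every $f$ passing the fit test satisfies
$$\sum_{j<k}\mu_j(f)^2\le0.015<1/64.\tag{8}$$

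*The rank test.* Fix $\alpha\in\mathcal W(f^*)$. If $\alpha(s)>0$, then $\rho_{f^*}(s)>\beta$, and so $\rho_{q^*}(s)\ge\beta-4\omega\ge\beta/2$. Thus $\alpha$ times any $[0,1]$-valued state function belongs to $\mathcal U$.

Fix a row $j<k$. For $j\le i<k$, define
$$u_{ji}(s)=\alpha(s)g_{f_i}(s,\pi_j(s)).$$
Under $\pi_j$ we have $T[u_{ji}]=T[\alpha g_{f_i}]\le T[g_{f_i}]$. On batch $j$, the last quantity is zero if $i=j$, and it is at most $L-1$ by the tail test if $i>j$. By (E4), Lemma 2 applies to these functions with $p=p_j$. Let $B_j$ be the resulting set.

For every $i<k$, let $t_{ji}$ be the expected counted total of $\alpha g_{f_i}$ under $\pi_j$ and $B_j$. Write
$$\alpha g_{f_i}=u_i-\alpha f_i,\qquad u_i=\alpha v_{f_i}\in\mathcal U.$$
The function $u_i$ does not depend on $j$. Let $\Lambda'_j(f)$ be the expected counted total of $\alpha f$, which is linear in $f$. With $x_j=(s_0,\pi_j(s_0))$, define
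$$M_{ji}=u_i(s_0)+\Lambda_{x_j}^{\pi_j,B_j}(f_{u_i})-\Lambda'_j(f_i).$$
The three terms form matrices of ranks at most $1$, $d$ and $d$. Lemma 1 gives $|M_{ji}-t_{ji}|\le\xi$ for all $i,j<k$. Since $t_{ji}\in[0,H]$, every entry lies in $[-2H,2H]$.

It remains to verify (2). For $j\le i$, abbreviate $\hat y=\hat G_j[\alpha g_{f_i}]$ and $y=\mathbb E_{\pi_j}\min\{T[u_{ji}],L\}$. No clipping occurs on the batch, so (E3) gives
$$|\hat y-y|\le\tau(y+2\nu_j),\qquad y\le2\hat y+2\nu_j.$$
Because $\lceil\log_2(H/p_j)\rceil\le L/2$, both additive errors in Lemma 2 are at most $dL^2p_j/\tau=\tau\nu_j$. Therefore $|t_{ji}-y|\le2\tau y+\tau\nu_j$. Also $\xi\le\tau\nu_j$. Adding the three errors,
$$|M_{ji}-\hat y|\le3\tau y+4\tau\nu_j\le10\tau(\hat y+\nu_j).$$
So $f^*$ passes all three tests. ∎

### A.5 Proof of Lemma 4

Suppose that all $N$ rounds are completed.

*Step 1: select a few hypotheses.* By Auerbach's lemma, $\mathcal F$ has a basis of functions of sup norm $1$ in which the coordinates of every $f$ are bounded by $\|f\|_\infty$. Let $w_k\in[-1,1]^d$ be the coordinate vector of $f_k$.

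Start with $\Sigma=(\beta^2/d)I$ and scan the indices backwards, $k=N,N-1,\dots,1$. If $w_k^\top\Sigma^{-1}w_k>1$, select $k$ and add $w_kw_k^\top$ to $\Sigma$. Each selection at least doubles the determinant. The number selected is therefore at most $d\log_2(1+Nd/\beta^2)\le m$.

List the selected indices as $k_1>k_2>\cdots$, and write $z_l=f_{k_l}$. If $k$ is not selected, then $w_k^\top\Sigma^{-1}w_k\le1$ at the time it is scanned. Hence
$$w_k=\sum_{l:k_l>k}a_lw_{k_l}+\frac\beta{\sqrt d}\,w',\qquad\sum_la_l^2+\|w'\|_2^2\le1.$$
The last term represents a function of sup norm at most $\beta$. Since the spread is a seminorm,
$$\rho_{f_k}\le\sum_{l:k_l>k}\rho_{z_l}+2\beta.\tag{9}$$

*Step 2: add their rank certificates.* Define
$$\alpha_l=\chi_{z_l}\prod_{i<l}(1-\chi_{z_i})\in\mathcal W(z_l).$$
For an unselected index $k$,
$$1-\sum_{l:k_l>k}\alpha_l=\prod_{l:k_l>k}(1-\chi_{z_l}).$$
Wherever this product is positive, each spread in the sum in (9) is below $2\beta$. At such states $g_{f_k}\le4m\beta$. By (E1), for every $j$,
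$$0\le\hat G_j[g_{f_k}]-\sum_{l:k_l>k}\hat G_j[\alpha_lg_{f_k}]\le4m\beta HL=\frac{\tau\epsilon}4\le\tau\Delta_j.\tag{10}$$

The hypothesis $z_l$ passed the rank test in round $k_l$. Let $M^l$ be its matrix for the weight $\alpha_l$, padded with zeros to size $N\times N$. The sum $M=\sum_lM^l$ has rank at most $m(2d+1)$. Only the terms with $k_l>k$ contribute to column $k$. For unselected $k$ and $j\le k$, equations (2) and (10) give
$$|M_{jk}-\hat G_j[g_{f_k}]|\le10\tau\big(\hat G_j[g_{f_k}]+\Delta_j\big)+\tau\Delta_j.$$

We have $\hat G_k[g_{f_k}]=0$. For $j<k$, the inclusion $\Theta_k\subseteq\Theta_j$ gives $v_{f_k}(s_0)\le v_{f_j}(s_0)+\epsilon/16$. Together with (6) and (8), this implies
$$\hat G_j[g_{f_k}]=v_{f_k}(s_0)-J_j-\Delta_j\mu_j(f_k)\le\sigma_j+\epsilon/16+\Delta_j/8\le3\Delta_j.$$
Consequently,
$$|M_{jk}-\hat G_j[g_{f_k}]|\le41\tau\Delta_j\qquad(j\le k,\ k\text{ unselected}).\tag{11}$$

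*Step 3: a potential argument.* On the $N'\ge N-m\ge N/2$ unselected indices, define the square matrix
$$E_{jk}=\frac{v_{f_k}(s_0)-J_j-M_{jk}}{\Delta_j}.$$
Its rank $D$ is at most $m(2d+1)+2\le5d^2L$, and its entries are bounded by a moderate quantity $W$. Since $\mu_k(f_k)=\sigma_k/\Delta_k$, equations (6), (8) and (11) give
$$E_{kk}\ge\frac78-41\tau\ge\frac12,\qquad\Big(\sum_{j<k}E_{jk}^2\Big)^{1/2}\le\frac18+41\tau\sqrt N\le\frac14.$$

Work in the $D$-dimensional row space of $E$. Let $x_j$ be row $j$, and let $y_k$ be the projection of the $k$th coordinate vector onto this space. Then $\langle x_j,y_k\rangle=E_{jk}$ and $\|y_k\|_2\le1$. For
$$V_k=\tfrac1{16}I+\sum_{j<k}x_jx_j^\top,$$
we have $y_k^\top V_ky_k\le1/8$. Cauchy–Schwarz then gives $x_k^\top V_k^{-1}x_k\ge8E_{kk}^2\ge2$. Each row therefore multiplies the determinant by at least $3$, and
$$3^{N'}\le(1+16N^2W^2)^D.$$
Thus $N'\le5\iota d^2L^2=5\iota N$. For $\iota<1/10$ this contradicts $N'\ge N/2$. ∎

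### A.6 Proof of Theorem 1

By Lemmas 3 and 4, the algorithm returns a policy $\pi_k$. At that point (E2) gives $\sigma_k\le\frac98\cdot\frac\epsilon2$, so (7) shows that $\pi_k$ is $\epsilon$-optimal.

A completed round $j$ uses $O(dL^3/\Delta_j^2+d^5L^8/\Delta_j)$ episodes, and the final round uses $O(dL^3/\epsilon^2)$. There are at most $d^2L^2$ rounds, and $\Delta_j>\epsilon/4$. The total is
$$O\big(d^3L^5/\epsilon^2+d^7L^{10}/\epsilon\big).$$
Each episode has at most $HL$ steps by (E1).

For regret, the policy in a completed round $j$ is $3\Delta_j$-optimal by (7). These rounds contribute $\tilde O(d^3/\epsilon+d^7)$ in total. Every other episode uses the returned policy, and these episodes contribute at most $K\epsilon$. The stated choice of $\epsilon$ gives the bound. ∎

## Appendix B: Relaxed feasibility

**Proof of Theorem 2.** Put $e=\epsilon/5$. All values in this proof are evaluated at $s_0$. For $\lambda\in[0,1]$, the reward $r_\lambda=(1-\lambda)r+\lambda c$ satisfies Assumptions 1 and 2 with the same $H$ and $\omega$.

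A *call at $\lambda$* runs Gap-Rank to obtain an $e$-optimal policy $\pi_\lambda$ for $r_\lambda$. It then computes an estimate $\hat c_\lambda$ within $e$ of $v^c_{\pi_\lambda}$. By (5), this estimate takes $\tilde O(e^{-2})$ episodes. There will be $O(\log(1/e))$ calls, and we divide $\delta$ among them.

Let $b'=b-4e$ and make calls at $0$ and $1$. Feasibility gives $\hat c_1\ge b-2e\ge b'$. If $\hat c_0\ge b'$, return $\pi_0$. Its reward value is at least $\mathrm{OPT}-e$, and its constraint value is at least $b-5e$.

Otherwise, bisect while maintaining
$$\lambda<\lambda',\qquad\hat c_\lambda<b'\le\hat c_{\lambda'},$$
until $\lambda'-\lambda\le e$. This does not require the estimates to be monotone in $\lambda$. Return the mixture $\bar\pi$ of $\pi_\lambda$ and $\pi_{\lambda'}$ whose estimated constraint value equals $b'$. Then
$$b-5e\le v^c_{\bar\pi}\le b-3e.$$

The values of any policy for $r_\lambda$ and $r_{\lambda'}$ differ by at most $e$. Both components of $\bar\pi$ are therefore $3e$-optimal for $r_\lambda$. Comparing with feasible policies gives
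$$(1-\lambda)v^r_{\bar\pi}+\lambda v^c_{\bar\pi}\ge(1-\lambda)\mathrm{OPT}+\lambda b-3e.$$
Using $v^c_{\bar\pi}\le b-3e$, we obtain
$$(1-\lambda)(\mathrm{OPT}-v^r_{\bar\pi})\le3e(1-\lambda).$$
Since $\lambda<1$, in both cases the output satisfies
$$v^r_{\bar\pi}\ge\mathrm{OPT}-3e,\qquad v^c_{\bar\pi}\ge b-5e.\tag{12}$$

Theorem 1 gives the episode bound. For a discounted problem, replace $\epsilon$ by $(1-\gamma)\epsilon$ and multiply by the episode length $\tilde O(1/(1-\gamma))$. ∎

## Appendix C: Strict feasibility

**Proof of Theorem 3.** Use the procedure of Appendix B with $e=\epsilon\zeta/8$ and threshold $b+5e$. This threshold is feasible because $5e\le\zeta$.

Take any policy feasible for $b$, and mix it with a maximizer of $v^c$, giving the latter weight $5e/\zeta$. The mixture is feasible for $b+5e$ and loses at most $5e/\zeta$ in reward value. Raising the threshold thus lowers the optimum by at most $5\epsilon/8$.

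By (12), the output has constraint value at least $b$. Its reward value is at least $\mathrm{OPT}-5\epsilon/8-3e\ge\mathrm{OPT}-\epsilon$, where we use $\zeta\le1$ (we may assume $b\ge0$). Theorem 1 at accuracy $e$ gives the episode bound. For a discounted problem, both $\epsilon$ and $\zeta$ are multiplied by $1-\gamma$, and episodes have length $\tilde O(1/(1-\gamma))$. ∎

## Appendix D: Fixed-length episodes

**Proof of Theorem 4.** Let $\vartheta=\epsilon/(C_1d)$ and $n=\lceil C_2\vartheta^{-2}\log(2dH/(\epsilon\delta))\rceil$, where first $C_1$ and then $C_2$ are chosen sufficiently large.

If $H\le2n$, add the step index to the state and use a separate copy of the features at each step. Theorem 1 then applies with dimension $O(dn)$. Assume from now on that $H>2n$.

*Step 1: slightly shortening the horizon costs little.* This step follows the total-variation idea of Zhang et al. (2024). Let $Q_h\in\Theta$ be the optimal $h$-step action-value function, with $Q_0=0$. These functions increase with $h$.

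Choose pairs $x_1,\dots,x_d$ whose evaluation functionals on $\mathcal F$ have absolute determinant at least half the supremum. Cramer's rule gives $\|f\|_\infty\le2\sum_i|f(x_i)|$ for all $f\in\mathcal F$.

Set $l=\lceil2\vartheta H\rceil\le3\vartheta H$. The Bellman operator is nonexpansive, so $\|Q_{h+l}-Q_h\|_\infty$ is nonincreasing in $h$. With $J=\lfloor H/l\rfloor$,
$$J\|Q_H-Q_{H-l}\|_\infty\le\sum_{j=0}^{J-1}\|Q_{(j+1)l}-Q_{jl}\|_\infty\le2\sum_{i=1}^dQ_{Jl}(x_i)\le2d.$$
For large $C_1$, this gives $\|Q_H-Q_{H-l}\|_\infty\le\epsilon/4$.

*Step 2: a random clock.* Add a counter in $\{1,\dots,n\}$ to the state, starting at $1$. After each step, it advances independently with probability $n/((1-\vartheta)H)$. The episode ends when the counter passes $n$. This defines a terminating MDP, in which we let the original dynamics continue beyond $H$ steps if necessary.

Its episode length $Z$ has mean $(1-\vartheta)H$. Binomial Chernoff bounds give
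$$\mathbb P(Z>H)+\mathbb P(Z<H-l)\le2e^{-\Omega(\vartheta^2n)}.$$
By (5), $\mathbb E\lceil Z/H\rceil^2=O(1)$. Cauchy–Schwarz therefore gives
$$\omega':=\mathbb E\big[\lceil Z/H\rceil;\,Z>H\big]=O\big(e^{-\Omega(\vartheta^2n)}\big).$$
Starting from a later counter value only shortens the episode. Each block of $H$ steps has expected reward at most $1$, so all values are at most $\mathbb E\lceil Z/H\rceil\le2$. Halving the rewards establishes Assumption 1.

Use a separate copy of $\phi$ for each counter value. Fix a stationary policy of the clocked MDP and condition on the entire clock path. The policy becomes a time-dependent Markov policy of the original MDP. If the path has length at most $H$, its conditional action-value function is linear in $\phi$. Longer paths contribute at most $\omega'$ to the expectation. Thus Assumption 2 holds with dimension $dn$ and error $\omega'$.

*Step 3: learning.* Run Gap-Rank on the clocked MDP with halved rewards, accuracy $\epsilon/8$ and failure probability $\delta/2$. For large $C_2$, the error $\omega'$ satisfies (3) for these parameters.

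The algorithm draws at most $\tilde O((dn)^3/\epsilon^2+(dn)^7/\epsilon)=\tilde O(d^{21}/\epsilon^{15})$ episodes. For large $C_2$, none exceeds $H$ steps, except with probability $\delta/2$. On that event, the entire run can be carried out in the real environment.

Measured in the original rewards, the output is $\epsilon/4$-optimal in the clocked MDP. The optimal clocked value is at least
$$\max_aQ_{H-l}(s_0,a)-\mathbb P(Z<H-l),$$
because one may follow an optimal $(H-l)$-step policy.

Deploy the output with an internal clock, acting arbitrarily if the clock ends early. Its $H$-step value is at least its clocked value minus $\omega'$. By Step 1, its suboptimality is at most
$$\epsilon/4+\epsilon/4+\mathbb P(Z<H-l)+\omega'\le\epsilon.\qquad∎$$
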